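\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[left=3cm,right=3cm,top=1.5cm,bottom=1.5cm,includeheadfoot]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\F}{\mathcal{F}}

\title{Dynamic path analysis from snapshots -- Nonparametric direct and indirect effects on survival from a few randomly timed measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A biomarker that carries part of a treatment effect acts on the hazard continuously, but a trial records it on few occasions. Carrying the last value forward biases direct and indirect effects, and the usual remedy is to model both the trajectory and the hazard. We show that neither model is needed when visits occur at random times. We consider a bounded mediator process whose marginal densities are bounded above and away from zero. The intensities of event, dropout and visit are unknown, infinitely differentiable functions of time and the current mediator value. The visit intensity is positive and common to both arms, and the expected number of visits per patient may be small.

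For every such process that is H\"older continuous in mean square, least squares fits and a product over the visits give asymptotically valid confidence intervals of length $n^{-1/2+\varepsilon}$, for any prescribed $\varepsilon>0$. The same estimator attains the parametric rate $n^{-1/2}$ if the mediator is a reflected Brownian motion with bounded drift. Subject to a continuity condition, the drift may depend on the whole past and on unobserved processes. A modified estimator retains the rate $n^{-1/2+\varepsilon}$ under additive measurement error with an unknown, ordinary smooth distribution common to both arms. Finally, the parametric rate is unattainable for some mediators rougher than Brownian motion, and identification can fail if the schedule leaves an interval without visits.
\end{abstract}

\section{Introduction}
Many trials with a survival endpoint follow a biomarker through which the treatment is thought to act. Dynamic path analysis \citep{fosen} uses these measurements to split the treatment effect into a direct and an indirect part, by combining linear regressions with an additive hazard model. \citet{strohmaier} gave the method a causal interpretation and applied it to a statin trial. They stressed that the mediator is a process, of which a trial sees only snapshots. In their simulations a single snapshot tended to understate the indirect effect, and whether further snapshots helped depended on their timing. They also pointed to measurement error and to the planning of measurement times. This leaves a basic question. Can the effects of the underlying process be recovered from a few snapshots per patient, and at what cost in precision?

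Three lines of work bear on it. The first removes the linearity assumptions or clarifies the estimand, but takes the values at the scheduled visits to be the mediator \citep{zhenglaan,didelez,vansteelandt,aalen}. The second keeps the latent process and reconstructs it from a joint model for trajectory and hazard \citep{zhengliu,bhandari,niu}. The conclusions then rest on that model. The third concerns hazard regression rather than mediation. It avoids a trajectory model, and the bias from carrying values forward \citep{jiang}, by giving weight to measurements taken close to the event times \citep{cao,sun}. These kernel estimators converge more slowly than $n^{-1/2}$, even for a single coefficient in a proportional or additive hazard model.

One might therefore expect very slow rates once the hazard is nonparametric as well. We show that the opposite holds if the visits are randomly timed and the intensities are smooth functions of the current mediator value. Under the assumptions of Section~\ref{model}, valid confidence intervals of almost parametric length exist for every mediator that is H\"older continuous in mean square (Theorem~\ref{general}). The rate is exactly parametric for a large class of mediators with a Brownian component, Markov or not (Theorem~\ref{rootn}). Visits and dropout may depend on the unobserved current value of the mediator. An almost parametric rate remains available under ordinary smooth measurement error, although the error distribution is neither known nor estimated (Theorem~\ref{noise}). We know of no earlier parametric rate for these effects with a bounded expected number of visits and with both hazard and trajectory left nonparametric.

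Several ingredients are borrowed. A product over Poisson times is a known unbiased estimator of an exponentiated integral \citep{beskos}. Contrasting events with sampled person-moments is the idea of case-base sampling \citep{saarela}, where, however, covariates are known at the event. \citet{duffie} derived moment conditions for Markov processes from random sampling times. \citet{song} used instruments for mismeasured covariates in hazard regression, and our handling of measurement error resembles the bridge functions of \citet{miao}. The least squares step is a series estimator for nonparametric instrumental regression \citep{newey,ai,chen}. In that theory, rates depend on a degree of ill-posedness, and root-$n$ estimation requires a range condition \citep{severini}. Both are normally assumed. Here we derive them from the randomness of the visit times and the local behaviour of the mediator.

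Section~\ref{model} describes the model and the estimator. Section~\ref{results} states the results, and Section~\ref{discussion} discusses them. The proofs are in the appendix.

\section{Direct and indirect effects of a mediator process}\label{model}
We scale time so that the horizon of interest is $1$. There are $n$ independent patients in each arm $a\in\{0,1\}$. Each has a right-continuous mediator process $X_t$, with left limits and values in $[0,1]^d$, whose law depends on the arm. Some coordinates may be baseline covariates. Given the path of $X$, events, dropouts and visits are generated by independent Poisson processes with intensities
\[
\alpha_a(t,X_t),\qquad \rho_a(t,X_t),\qquad \lambda(t,X_t).
\]
Follow-up ends at the first event or dropout. Let $Y_t$ be the at-risk indicator. Let $N_t$ count the observed event, $N^*_t$ the exit from follow-up for either reason, and $V_t$ the visits made while at risk. We observe these processes, $X_0$, and the values of $X$ at the visits. The mediator is not observed at the event or at dropout.

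Writing $E_{a'}$ for expectation in arm $a'$, put
\[
\theta(a,a')=E_{a'}\exp\Big\{-\int_0^1\alpha_a(t,X_t)\,\dd t\Big\}.
\]
This is the mediational g-formula in continuous time. If the model is structural, which excludes unmeasured confounding of mediator and outcome, it is the survival probability when the mediator behaves as in arm $a'$ and the hazard responds as in arm $a$ \citep{didelez,aalen}. The cumulative effects are
\begin{equation}\label{effects}
\mathrm{dir}=\log\frac{\theta(0,0)}{\theta(1,0)},\qquad
\mathrm{indir}=\log\frac{\theta(1,0)}{\theta(1,1)}.
\end{equation}
They add up to the difference between the marginal cumulative hazards. If $\alpha_a(t,x)=\beta_0(t)+\beta_1(t)a+\beta_2(t)x$ and treatment shifts the mediator by $b_{2,1}(t)$, they equal $\int_0^1\beta_1\,\dd t$ and $\int_0^1 b_{2,1}\beta_2\,\dd t$, the effects of dynamic path analysis.

In place of linearity we make the following assumptions.
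\begin{itemize}
\item[(A1)] The functions $\alpha_a\ge0$, $\rho_a\ge0$ and $\lambda>0$ are infinitely differentiable on $[0,1]^{1+d}$. The function $\lambda$ is the same in both arms, and $\alpha_1$ is not identically zero.
\item[(A2)] In each arm, $X_t$ has a density on $[0,1]^d$ that lies between two positive constants not depending on $t$.
\item[(A3)] For some $\gamma\in(0,1]$, $E_a|X_t-X_s|^2\le C|t-s|^{2\gamma}$ in each arm.
\end{itemize}
All the intensities are unknown. The mediator may jump and may have any kind of memory, and its densities need not be smooth.

\subsection{Two identities}
The quantities we estimate are the odds of an event, or of an exit, against a visit:
\[
\eta_a=\alpha_a/\lambda,\qquad \eta^*_a=(\alpha_a+\rho_a)/\lambda .
\]
For a bounded function $g$, define the observable variable
\[
\Gamma(g)=Y_1\prod_{\text{visits }t\in(0,1]}\{1+g(t,X_t)\}.
\]
Conditioning on $X$ and using the generating functional of a Poisson process gives
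\begin{equation}\label{product}
E_{a'}\Gamma(g)=E_{a'}\exp\Big\{\int_0^1\big[\lambda(g-\eta^*_{a'})\big](t,X_t)\,\dd t\Big\},
\qquad\text{so}\qquad
\theta(a,a')=E_{a'}\Gamma(\eta^*_{a'}-\eta_a).
\end{equation}

Next, let $S_t$ be the time of the last measurement strictly before $t$, so that $S_t=0$ until the first visit. We call $\zeta_t=(t,S_t,X_{S_t})$ the landmark. Given $X$, the processes
\[
\dd M_t=\dd N_t-\eta_a(t,X_t)\,\dd V_t,\qquad
\dd M^*_t=\dd N^*_t-\eta^*_a(t,X_t)\,\dd V_t
\]
are martingales in arm $a$, because the compensators cancel. The landmark is predictable. Hence, for every bounded $h$,
\begin{equation}\label{moment}
E_a\int_0^1h(\zeta_t)\,\dd N_t=E_a\int_0^1h(\zeta_t)\,\eta_a(t,X_t)\,\dd V_t ,
\end{equation}
and likewise for $N^*$ and $\eta_a^*$. The carried-forward value thus serves as an instrument for the current value. Equation \eqref{moment} is exact however old the last measurement is.

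\subsection{Parameter estimation}\label{estimation}
Fix $\varepsilon>0$ and set
\[
q=\frac{d+3}{2\gamma},\qquad k=\lceil n^{\varepsilon}\rceil,\qquad m=\lceil k^{2d+7+4q}\rceil .
\]
Any $\gamma$ for which (A3) holds may be used. Let $\mathcal P_k$ be the polynomials in $(t,x)$ of degree at most $k$ in each variable. Let the vector $\mathbf p(t,x)$ be a basis of $\mathcal P_k$ that is orthonormal for Lebesgue measure.

Divide every axis into $m$ equal intervals. This cuts the landmarks with $0<S_t<t$ into cells, and those with $S_t=0$ into further, separate cells. Let $\boldsymbol\iota_t$ be the vector indicating the cell of $\zeta_t$. With $\Pn$ denoting the sample mean, compute in each arm
\[
\widehat{\mathbf B}=\Pn\!\int\boldsymbol\iota_t\,\mathbf p(t,X_t)^T\dd V_t,\qquad
\widehat{\mathbf E}=\mathrm{diag}\Big(\Pn\!\int Y_t\boldsymbol\iota_t\,\dd t\Big),\qquad
\widehat{\mathbf A}_a=(\widehat{\mathbf B}^T\widehat{\mathbf E}^{-1}\widehat{\mathbf B})^{-1}\widehat{\mathbf B}^T\widehat{\mathbf E}^{-1}.
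\]
The weighted least squares solutions of \eqref{moment} are
\[
\hat\eta_a=\mathbf p^T\widehat{\mathbf A}_a\,\Pn\!\int\boldsymbol\iota_t\,\dd N_t,\qquad
\hat\eta^*_a=\mathbf p^T\widehat{\mathbf A}_a\,\Pn\!\int\boldsymbol\iota_t\,\dd N^*_t .
\]
In words, the number of events in each cell is matched to the sum of the odds over the visits made from that cell. With $\hat g=\hat\eta^*_{a'}-\hat\eta_a$, let $\hat\theta(a,a')$ be the mean of $\Gamma(\hat g)$ in arm $a'$. We write $\Delta$ for either effect in \eqref{effects} and $\hat\Delta$ for its plug-in estimate. If an inverse or a logarithm does not exist, the estimate may be defined arbitrarily.

For a standard error, let $\hat{\mathbf l}$ be the gradient at zero of $\mathbf x\mapsto\Pn\Gamma(\hat g+\mathbf p^T\mathbf x)$ in arm $a'$. Pair the patients of the two arms by their index, and for each pair put
\begin{equation}\label{influence}
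\hat\phi_{aa'}=\Gamma(\hat g)-\hat\theta(a,a')
+\hat{\mathbf l}^T\widehat{\mathbf A}_{a'}\!\int\boldsymbol\iota_t(\dd N^*_t-\hat\eta^*_{a'}\dd V_t)
-\hat{\mathbf l}^T\widehat{\mathbf A}_{a}\!\int\boldsymbol\iota_t(\dd N_t-\hat\eta_{a}\dd V_t).
\end{equation}
The last term uses the patient from arm $a$, and the others use the patient from arm $a'$. For the direct effect, let $\hat\tau^2$ be the sample second moment of $\hat\phi_{00}/\hat\theta(0,0)-\hat\phi_{10}/\hat\theta(1,0)$. For the indirect effect, use $\hat\phi_{10}/\hat\theta(1,0)-\hat\phi_{11}/\hat\theta(1,1)$.

\section{The cost of observing snapshots}\label{results}
\subsection{General mediator processes}
\begin{thm}\label{general}
Assume (A1)--(A3). There is $\varepsilon_0>0$, depending only on $d$ and $\gamma$, such that for $0<\varepsilon<\varepsilon_0$ and for either effect,
\[
\sqrt n\,(\hat\Delta-\Delta)/\hat\tau\ \to\ N(0,1)\quad\text{in distribution},\qquad \hat\tau=O_P(n^{q\varepsilon}).
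\]
\end{thm}
Since $\varepsilon$ may be arbitrarily small, the rate is arbitrarily close to $n^{-1/2}$ for every H\"older exponent. A kernel method needs short gaps between measurement and event to keep its bias small. Here long gaps cause no bias, and short gaps are needed only to keep the instrument from being too weak. Gaps of length $k^{-2q}$ suffice for that.

\subsection{Mediators with a Brownian component}
Consider the following class of processes.
\begin{itemize}
\item[(B)] Each coordinate of $X$ is either constant in time in both arms, or satisfies in both arms
\[
\dd X^i_t=b^i_t\,\dd t+\sigma_i\,\dd W^i_t+\dd R^i_t .
\]
Here $\sigma_i>0$ is a constant and $R^i$ is the usual reflection term at $0$ and $1$. The process $X$ is adapted to a filtration $(\F_t)$ for which $W$ is a standard multivariate Brownian motion. The drift $b$ is bounded and progressively measurable, and for some $\beta>0$
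\[
E\big[\,|b_t-E(b_t\mid\F_s)|^2\bigm|\F_s\big]\le C(t-s)^{2\beta},\qquad s<t.
\]
\end{itemize}
The drift and the $\sigma_i$ are unknown and may differ between the arms. The drift can, for example, be any bounded Lipschitz function of the current value, of integrals of the past, of random effects, and of unobserved diffusions with bounded coefficients. So $X$ need not be Markov. It\^o's formula for $|X_t-X_s|^2$, in which the reflection terms are nonpositive, shows that (B) implies (A3) with $\gamma=1/2$.

\begin{thm}\label{rootn}
Assume (A1), (A2) and (B), and use the estimator of Theorem~\ref{general} with any $\gamma\le1/2$ and $0<\varepsilon<\varepsilon_0$. Then $\hat\tau=O_P(1)$. In particular, $\hat\Delta-\Delta=O_P(n^{-1/2})$ for both effects.
\end{thm}

The idea is easiest to see without drift. A measurement of age $v$ reveals the hazard only after smoothing by the heat kernel for a time $v$. A component with eigenvalue $\Lambda$ is damped by $e^{-\Lambda v}$, so inversion at any single age is exponentially unstable. Random visits supply all ages at once, and $\int_0^u e^{-2\Lambda v}\dd v$ is of order $1/\Lambda$. Exactly one derivative is lost. To first order, the effects depend on the hazard through its integral against a weighted density of $X_t$, and we prove that this density always has one square-integrable derivative to spare. The main difficulty is that an unknown drift with memory perturbs the inversion at a borderline order. Lemma~\ref{drift} deals with this.

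\subsection{Measurement error of unknown distribution}
Suppose that each measurement, including the one at baseline, returns $\tilde X_t=X_t+e$.
\begin{itemize}
\item[(M)] The errors are independent of each other and of everything else, and have one common distribution in both arms. For some $c>0$ and some integer $\kappa\ge0$, $|Ee^{\mathrm i\pi\xi\cdot e}|\ge c(1+|\xi|)^{-\kappa}$ for all $\xi\in\mathbb Z^d$.
\end{itemize}
This ordinary smoothness condition covers Laplace and gamma errors, centred or not. It does not cover normal errors.

Write $Qg(t,x)=Eg(t,x+e)$. If $Q\tilde\eta=\eta$, then \eqref{product} and \eqref{moment} both hold with $\tilde X$ and $\tilde\eta$ in place of $X$ and $\eta$. So the function that solves the contaminated version of \eqref{moment} is the one needed in the contaminated version of \eqref{product}, and $Q$ never has to be found.

Since $\tilde\eta$ need not be unique, we constrain the fit. Let $\mathbb H^j$ be the Sobolev space of order $j$ of real functions of $(t,x)$ with period $2$ in each variable. Put
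\begin{equation}\label{chi}
\chi_u(t,s)=u^{-1}1\{0<t-u<s\}+1\{s=0,\ t\le u\}.
\end{equation}
With $u=n^{-\varepsilon}$, let $\hat\eta_a$ minimise
\begin{equation}\label{criterion}
\sup_{|\psi|_{\mathbb H^{d+1}}\le1}\Big|\Pn\!\int\chi_u(t,S_t)\,\psi(t,\tilde X_{S_t})\{\dd N_t-g(t,\tilde X_t)\,\dd V_t\}\Big|
\end{equation}
over $|g|_{\mathbb H^j}\le R$. The square of \eqref{criterion} is quadratic in $g$, so this is a ridge regression. Define $\hat\eta^*_a$ in the same way from $N^*$. Then form $\hat\Delta$ as before, with the recorded values in $\Gamma$.

\begin{thm}\label{noise}
Assume (A1)--(A3) and (M). Let $0<\varepsilon<1/4$, let $j$ be an integer larger than $(d+2+\kappa)/(2\gamma\varepsilon)$, and let $R$ be a sufficiently large constant. Then the modified estimator satisfies $\hat\Delta-\Delta=O_P(n^{-1/2+2\varepsilon})$ for both effects.
\end{thm}

\subsection{What cannot be achieved}
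The rates above hold uniformly over models that share the constants in the assumptions and bounds on finitely many derivatives, since the bounds in their proofs use nothing else. The next result shows that (A1)--(A3) alone do not give the parametric rate in this sense. It also shows that the visits have to cover the whole period.

\begin{thm}\label{limits}
Let $d=1$, let the measurements be exact, and let $\Delta$ be either effect.
\begin{itemize}
\item[(a)] Let $0<\gamma<1/2$, $\lambda=\alpha_0=1$ and $\rho_0=\rho_1=0$. There are mediator processes satisfying (A2) and (A3), with smooth marginal densities and a common baseline distribution, for which the following holds. For every $L>0$ there is an infinitely differentiable $\delta$ such that, for all large $n$, every estimator of $\Delta$ errs by more than $L/\sqrt n$ with probability at least $1/3$, either under $\alpha_1=1$ or under $\alpha_1=1+\delta(x)/\sqrt n$.
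\item[(b)] Suppose instead that the visit times are independent of the mediator and avoid an open subinterval of $[0,1]$. Take any model with smooth $\alpha_a,\rho_a$, satisfying (A2) and (A3), in which $\alpha_1$ is strictly increasing in $x$. Then another such model has the same distribution of the data and a different value of $\Delta$.
\end{itemize}
\end{thm}

\section{Discussion}\label{discussion}
The distortion seen by \citet{strohmaier} is not an unavoidable consequence of having few measurements. With a fixed schedule the effects of the process are in general not identified, however many visits are planned. With randomly timed visits, and under our assumptions, they can be estimated at or near the rate of a parametric model, even if the average patient makes less than one visit after baseline. For trials with a mechanistic aim, this argues for spreading the measurement times deliberately and for allowing some short gaps. Rare visits will of course increase the constant in the variance.

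The assumptions deserve attention. The hazard may depend on the history only through the current value of $X$, so a delayed effect is covered only if the relevant summary is itself measured. All moving coordinates of $X$ are treated as one joint mediator. The visit intensity must not depend on the arm other than through $X$, which is most plausible in a blinded trial. The causal reading still requires the absence of unmeasured confounding.

Our results are asymptotic. The choices of $k$ and $m$ were made to keep the proofs short and are not practical recommendations. We have not determined the least smoothness required, and we do not claim efficiency. We also leave open confidence intervals under measurement error, and the exact rate for mediators with differentiable paths.

\appendix
\section*{APPENDIX: Large sample theory}
\section{Notation}
Positive constants $c,C$ may change from line to line and do not depend on $n$. We write $|\cdot|_2$ and $(\cdot,\cdot)$ for the Lebesgue $L^2$ norm and inner product, in $x$ or in $(t,x)$. We write $|\cdot|_\infty$ for the supremum norm and $f_t$ for $f(t,\cdot)$.

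Fix an arm and drop its index. For processes $F,G$ put
\[
\langle F,G\rangle=E\int_0^1Y_tF_tG_t\,\dd t,\qquad \|F\|^2=\langle F,F\rangle .
\]
Inside these brackets, a function $f(t,x)$ stands for $f(t,X_t)$ and a function $h(t,s,x)$ for $h(\zeta_t)$. Let $\nu$ be Lebesgue measure plus a unit mass at $0$. Put $\omega_0=1$ and
\[
\omega_s=\lambda(s,X_s)\,e^{-\int_0^s(\alpha+\rho)(r,X_r)\dd r}\quad(s>0),\qquad
K_{s,t}=e^{-\int_s^t(\alpha+\rho+\lambda)(r,X_r)\dd r}.
\]
Then $P(Y_t=1,\ S_t\in\dd s\mid X)=\omega_sK_{s,t}\,\nu(\dd s)$, and hence
\begin{equation}\label{landmark}
\langle h,f\rangle=\int_0^1\!\!\int_{[0,t)}E\big[\omega_s\,h(t,s,X_s)\,K_{s,t}\,f(t,X_t)\big]\,\nu(\dd s)\,\dd t .
\end{equation}
Both $\omega$ and $K$ lie between positive constants. By (A2), $\|f\|$ is therefore comparable to $|f|_2$, and $\|h\|^2$ is comparable to $\iint_{s<t}|h(t,s,\cdot)|_2^2\,\nu(\dd s)\dd t$. In particular, every cell indicator has squared norm at least $cm^{-d-2}$.

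Let $\Pi$ be the orthogonal projection, for $\langle\cdot,\cdot\rangle$, onto the span of the cell indicators. Cut the landmark space according to whether $s=0$, whether $t\le u$, and whether $t-s<u$, for some $u$. Suppose that $|h|\le L$, and that on each piece $h$ is H\"older continuous of order $1/2$ with constant $L$. The cells that meet more than one piece have total mass $O(1/m)$. On every other cell, $h$ varies by $O(Lm^{-1/2})$. Thus $\|h-\Pi h\|\le CLm^{-1/2}$. Since $\langle h,f\rangle=\langle h,\Pi f\rangle+\langle h-\Pi h,f\rangle$, we obtain
\begin{equation}\label{test}
\langle h,f\rangle\le\|h\|\,\|\Pi f\|+CLm^{-1/2}|f|_2 .
\end{equation}

Finally, let $\delta\in\mathcal P_k$. Expansion in Legendre polynomials gives $|\delta|_\infty\le(k+1)^{d+1}|\delta|_2$. Markov's inequality for polynomials bounds each partial derivative by $2k^2|\delta|_\infty$. Consequently,
\begin{equation}\label{inverse}
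|f|_\infty+\mathrm{Lip}(f)\le Ck^{d+3}|f|_2\qquad\text{for }f\in\lambda\mathcal P_k=\{\lambda\delta:\delta\in\mathcal P_k\}.
\end{equation}

\section{Proofs}
\subsection{Proof of Theorem \ref{general}}
\begin{lem}\label{weak}
For a Lipschitz function $f$ and $0<u<1$, the function $h_f(t,s,x)=\chi_u(t,s)f(t,x)$ satisfies
\begin{equation}\label{short}
\langle h_f,f\rangle\ge c|f|_2^2-C\,\mathrm{Lip}(f)\,u^\gamma|f|_2 .
\end{equation}
Moreover, for large $k$, $|f|_2\le Ck^q\|\Pi f\|$ for all $f\in\lambda\mathcal P_k$.
\end{lem}
\begin{proof}
For each $t>0$, $\chi_u(t,s)\nu(\dd s)$ is a probability measure on times $s\in[0,t)$ with $t-s\le u$. For such $s$, (A2), (A3) and the Cauchy--Schwarz inequality give
\[
E[\omega_sK_{s,t}f_t(X_s)f_t(X_t)]\ge c|f_t|_2^2-C\,\mathrm{Lip}(f)\,u^\gamma|f_t|_2 .
\]
Insert this in \eqref{landmark} to get \eqref{short}.

For $f\in\lambda\mathcal P_k$, take $u=c_0k^{-2q}$, so that $k^{d+3}u^\gamma=c_0^\gamma$. If $c_0$ is small, \eqref{inverse} and \eqref{short} give $\langle h_f,f\rangle\ge c|f|_2^2$. Also $\|h_f\|\le Cu^{-1/2}|f|_2$, and \eqref{test} applies with $L=Cu^{-1}k^{d+3}|f|_2$. By the choice of $m$,
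\[
c|f|_2^2\le Ck^q|f|_2\|\Pi f\|+Ck^{-1/2}|f|_2^2 .
\]
For large $k$ the last term can be absorbed on the left.
\end{proof}

We write $k^{O(1)}$ for a factor of at most $Ck^r$, where $r$ depends only on $d$ and $\gamma$. Only finitely many such factors occur below. We choose $\varepsilon_0$ so small that all of them are $o(n^{1/4})$.

\emph{The odds.} Let $\mathbf B$ and $\mathbf E$ be the expectations of $\widehat{\mathbf B}$ and $\widehat{\mathbf E}$. Put $\mathbf G=\mathbf B^T\mathbf E^{-1}\mathbf B$ and $\mathbf A=\mathbf G^{-1}\mathbf B^T\mathbf E^{-1}$. Since $V$ has intensity $Y\lambda$,
\begin{equation}\label{gram}
\mathbf x^T\mathbf G\mathbf x=\|\Pi(\lambda\,\mathbf p^T\mathbf x)\|^2\ge ck^{-2q}|\mathbf x|^2
\end{equation}
by Lemma~\ref{weak}. The dimensions of all the matrices, the norms of $\mathbf B$, $\mathbf E^{-1}$ and $\mathbf G^{-1}$, and $\sup|\mathbf p|$ are therefore $k^{O(1)}$. The number of visits $V_1$ is stochastically dominated by a Poisson variable. Chebyshev's inequality now shows that $\widehat{\mathbf B}-\mathbf B$, $\widehat{\mathbf E}-\mathbf E$ and $\Pn\int\boldsymbol\iota\,\dd M$ are $O_P(k^{O(1)}n^{-1/2})$. The perturbation bound for matrix inverses gives the same order for $\widehat{\mathbf A}-\mathbf A$.

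As $\eta$ is infinitely differentiable and $k\ge n^\varepsilon$, Jackson's theorem provides $\bar\eta\in\mathcal P_k$ with $|\bar\eta-\eta|_\infty\le C/n$. Because $\widehat{\mathbf A}\widehat{\mathbf B}$ is the identity, $\hat\eta-\bar\eta=\mathbf p^T\widehat{\mathbf A}\,\Pn\int\boldsymbol\iota\,(\dd N-\bar\eta\,\dd V)$. Hence, in supremum norm,
\begin{equation}\label{linear}
\hat\eta-\eta=\mathbf p^T\mathbf A\,\Pn\!\int\boldsymbol\iota\,\dd M+O_P(k^{O(1)}/n).
\end{equation}
The same holds for $\hat\eta^*$ with $M^*$.

\emph{The product.} Fix $(a,a')$. Put $g=\eta^*_{a'}-\eta_a$ and $Z=\exp\{-\int_0^1\alpha_a(t,X_t)\dd t\}$. Let $\mu_t$ be the density of the measure $E_{a'}[Z;\,X_t\in\cdot\,]$, which is bounded by (A2). Let $\Gamma'(g)\delta$ be the derivative of $\Gamma$ in direction $\delta$. For $|\delta|_\infty\le1$,
\[
|\Gamma'(g)\delta|\le C^{V_1+1}|\delta|_\infty,\qquad
|\Gamma(g+\delta)-\Gamma(g)-\Gamma'(g)\delta|\le C^{V_1+1}|\delta|_\infty^2,
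\]
and $C^{V_1}$ has moments of every order. Differentiating \eqref{product} gives
\[
\ell(\delta):=E_{a'}\Gamma'(g)\delta=E_{a'}\Big[Z\int_0^1(\lambda\delta)(t,X_t)\,\dd t\Big]=(\mu,\lambda\delta).
\]
Put $\mathbf l=\ell(\mathbf p)$. Chebyshev's inequality gives $\Pn\Gamma'(g)\mathbf p-\mathbf l=O_P(k^{O(1)}n^{-1/2})$. Together with \eqref{linear}, this yields
\[
\hat\theta(a,a')-\theta(a,a')=\Pn\phi_{aa'}+O_P(k^{O(1)}/n),
\]
where
\[
\phi_{aa'}=\Gamma(g)-\theta(a,a')+\int H_{a'}\,\dd M^*-\int H_a\,\dd M,
\qquad H_b(t)=\mathbf l^T\mathbf A_b\boldsymbol\iota_t\quad(b=a,a').
\]
The terms are assigned to the arms as in \eqref{influence}, and $E\phi_{aa'}=0$. Expanding the logarithms gives $\hat\Delta-\Delta=\Pn\phi+o_P(n^{-1/2})$. Here $\phi$ is the appropriate difference of two terms $\phi_{aa'}/\theta(a,a')$. Let $\tau_n^2=E\phi^2$.

\emph{Upper bound on the variance.} In either arm, $\mathbf A\mathbf B$ is the identity and $\mathbf A\mathbf E\mathbf A^T=\mathbf G^{-1}$. With \eqref{gram} this gives
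\begin{equation}\label{riesz}
\langle H,\lambda\delta\rangle=\ell(\delta)\quad(\delta\in\mathcal P_k),\qquad
\|H\|^2=\mathbf l^T\mathbf G^{-1}\mathbf l=\sup_{0\ne f\in\lambda\mathcal P_k}\frac{(\mu,f)^2}{\|\Pi f\|^2}.
\end{equation}
The martingale $M$ has predictable variation $\int Y(\alpha+\eta^2\lambda)\dd t$, and similarly for $M^*$. Hence
\begin{equation}\label{variance}
E\phi_{aa'}^2\le C\big(1+\|H_a\|^2+\|H_{a'}\|^2\big).
\end{equation}
Lemma~\ref{weak} and \eqref{riesz} give $\|H\|\le Ck^q$, so $\tau_n\le Ck^q$.

\emph{Lower bound on the variance.} Take $(a,a')=(1,0)$, and in each arm let $U=V_1-\int Y\lambda\,\dd t$. By \eqref{riesz} and approximation with $\bar\eta$,
\[
E_1\Big[U\!\int\! H_1\dd M\Big]=-\langle H_1,\lambda\eta_1\rangle=-\ell(\eta_1)+o(1),\qquad
E_0\Big[U\!\int\! H_0\dd M^*\Big]=-\ell(\eta^*_0)+o(1).
\]
The Poisson generating functional also gives $E_0[U\Gamma(g)]=\ell(g)=\ell(\eta_0^*)-\ell(\eta_1)$. So each arm's part of $\phi_{10}$ has covariance $\pm\ell(\eta_1)+o(1)$ with a fixed square-integrable variable. We have $\ell(\eta_1)>0$, because $\alpha_1$ is not identically zero. The variances of both parts are thus bounded away from zero. Arm $1$ enters the direct effect only through $\phi_{10}$, and arm $0$ enters the indirect effect only through $\phi_{10}$. The arms are independent, so $\tau_n\ge c$ for both effects and large $n$.

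\emph{Normality.} We have $|H|_\infty\le k^{O(1)}$ and hence $E\phi^4\le k^{O(1)}$. Lyapunov's theorem gives $\sqrt n\,\Pn\phi/\tau_n\to N(0,1)$, and Chebyshev's inequality gives $\Pn\phi^2-\tau_n^2=o_P(1)$. Every estimated quantity in \eqref{influence} has error $O_P(k^{O(1)}n^{-1/2})$. So $|\hat\phi_{aa'}-\phi_{aa'}|$ is at most a common factor of this order times $C^{\bar V+1}$, where $\bar V$ is the number of visits of the pair. It follows that $\hat\tau-\tau_n=o_P(1)$, which completes the proof. \qed

\subsection{Proof of Theorem \ref{rootn}}
By \eqref{riesz} and \eqref{variance}, it suffices to show that in each arm, for large $k$,
\begin{equation}\label{goal}
|(\mu,f)|\le C\|\Pi f\|\qquad\text{for all }f\in\lambda\mathcal P_k .
\end{equation}
Let $\nabla$ be the gradient in the moving coordinates, and put $|f|_{H^1}^2=|f|_2^2+|\nabla f|_2^2$. Let $P_v$ be the semigroup of $\mathcal L=\frac12\sum_i\sigma_i^2\partial_i^2$ in these coordinates, with Neumann boundary conditions. It is diagonal in the cosine basis. Thus it is a self-adjoint contraction, and
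\begin{equation}\label{smoothing}
|P_vf|_{H^1}\le Cv^{-1/2}|f|_2\quad(0<v\le1),\qquad
\int_0^\infty|\mathcal LP_vf|_2^2\,\dd v\le C|\nabla f|_2^2 .
\end{equation}
Reflected Brownian motion is a Lipschitz image of ordinary Brownian motion. So, for Lipschitz $f$, $P_vf(x)$ is Lipschitz in $x$ and H\"older continuous of order $1/2$ in $v$, with constants at most $C\,\mathrm{Lip}(f)$.

The next lemma is the key estimate. Bounding the drift by its supremum would lead to the divergent integral $\int v^{-1}\dd v$. We avoid this by freezing the drift at an earlier time, in the spirit of \citet{fournier}.

\begin{lem}\label{drift}
For every Lipschitz function $f$ on $[0,1]^d$ and $0\le s<t\le1$,
\[
E\Big(E[K_{s,t}f(X_t)\mid\F_s]-P_{t-s}f(X_s)\Big)^2\le C\int_0^{t-s}|P_vf|_2^2\,\dd v .
\]
\end{lem}
\begin{proof}
Call the integral $J$. Since $|P_vf|_2$ is nonincreasing in $v$, \eqref{smoothing} gives
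\begin{equation}\label{Jbounds}
|P_vf|_2\le\sqrt J\,v^{-1/2},\qquad |P_vf|_{H^1}\le C\sqrt J\,v^{-1},\qquad 0<v\le t-s .
\end{equation}
Apply It\^o's formula to $K_{s,r}P_{t-r}f(X_r)$ and let $r\uparrow t$. The reflection terms vanish by the boundary condition, and the gradient stays bounded. With $\vartheta_r=(\alpha+\rho+\lambda)(r,X_r)$ we obtain
\begin{equation}\label{duhamel}
E[K_{s,t}f(X_t)\mid\F_s]-P_{t-s}f(X_s)
=\int_s^tE\big[K_{s,r}\,(b_r\cdot\nabla-\vartheta_r)P_{t-r}f(X_r)\bigm|\F_s\big]\dd r .
\end{equation}

We first claim that, for a moving coordinate $i$,
\begin{equation}\label{trace}
|(\partial_i\varphi,\psi)|\le C\big(|\varphi|_2|\varphi|_{H^1}|\psi|_2|\psi|_{H^1}\big)^{1/2}.
\end{equation}
If $|\varphi|_{H^1}|\psi|_2\le|\varphi|_2|\psi|_{H^1}$, this follows from the Cauchy--Schwarz inequality. Otherwise integrate by parts. The interior term is at most $|\varphi|_2|\psi|_{H^1}$, which is now the smaller of the two products. For the boundary terms, note that the squared $L^2$ norm of $\varphi$ on the face $x_i=0$ or $x_i=1$ is at most $|\varphi|_2^2+2|\varphi|_2|\partial_i\varphi|_2$, and likewise for $\psi$. This proves \eqref{trace}.

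Fix $r\in(s,t)$, and put $v=t-r$ and $\varphi=P_vf$. In \eqref{trace} take $\psi=P_y\psi_0$ with $|\psi_0|_2=1$. By self-adjointness, \eqref{smoothing} and \eqref{Jbounds}, for $0<y\le1$,
\[
|P_y\partial_i\varphi|_2\le C\sqrt J\,v^{-3/4}y^{-1/4},\qquad
|P_y\partial_i\varphi|_{H^1}\le C\sqrt J\,v^{-3/4}y^{-3/4}.
\]
The second bound is integrable in $y$. Apply \eqref{duhamel} on $[r-y,r]$ to the Lipschitz function $\partial_i\varphi$, using only (A2) and the boundedness of $b$ and $\vartheta$. For $0<y\le r-s$ this gives
\begin{equation}\label{crude}
\big\|E[K_{r-y,r}\,\partial_i\varphi(X_r)\mid\F_{r-y}]\big\|_{L^2(P)}\le C\sqrt J\,v^{-3/4}y^{-1/4}.
\end{equation}

Now choose $y=\min(r-s,\sqrt v)$ and put $\bar b=E(b_r\mid\F_{r-y})$. In the integrand of \eqref{duhamel}, write $b_r=(b_r-\bar b)+\bar b$ and condition first on $\F_{r-y}$. There are three terms to bound in $L^2(P)$.
\begin{itemize}
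\item The term with $b_r-\bar b$ is at most $Cy^\beta|\nabla\varphi|_2\le C\sqrt J\,v^{\beta/2-1}$, by (B) and the conditional Cauchy--Schwarz inequality.
\item In the term with $\bar b$, the factor $K_{s,r-y}\bar b$ is bounded and $\F_{r-y}$-measurable. By \eqref{crude}, this term is at most $C\sqrt J\{v^{-7/8}+v^{-3/4}(r-s)^{-1/4}\}$.
\item The term with $\vartheta_r$ is at most $C\sqrt J\,v^{-1/2}$.
\end{itemize}
The integral $\int_s^t(t-r)^{-3/4}(r-s)^{-1/4}\dd r$ is a finite constant that does not depend on $s$ or $t$. So each bound integrates over $r$ to at most $C\sqrt J$, and Minkowski's inequality finishes the proof.
\end{proof}

\begin{lem}\label{onederivative}
For large $k$, every $f\in\lambda\mathcal P_k$ and every function $w(t,x)$,
\[
(w,f)^2\le C\,\|\Pi f\|^2\int_0^1|w_t|_{H^1}^2\,\dd t .
\]
\end{lem}
\begin{proof}
Let $u_0$ be a small constant. Put $u(t)=\min(t,u_0)$ and
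\[
J_t=\int_0^{u(t)}|P_vf_t|_2^2\,\dd v,\qquad J=\int_0^1J_t\,\dd t,\qquad I=\int_0^{u_0}|P_tf_t|_2^2\,\dd t .
\]
We use the test functions
\[
h_1=P_{t-s}f_t(x)\,1\{s>0,\ t-s<u_0\},\qquad h_2=P_tf_t(x)\,1\{s=0,\ t\le u_0\}.
\]
They satisfy $\|h_1\|^2\le CJ$ and $\|h_2\|^2\le CI$. By \eqref{inverse}, inequality \eqref{test} applies to both with $L=Ck^{d+3}|f|_2$. Lemma~\ref{weak} and the choice of $m$ then give
\begin{equation}\label{test2}
\langle h_i,f\rangle\le\|h_i\|\,\|\Pi f\|+C\|\Pi f\|^2,\qquad i=1,2.
\end{equation}
For a lower bound, condition on $\F_s$ in \eqref{landmark} and use Lemma~\ref{drift}:
\[
\langle h_1,f\rangle\ge cJ-C\int_0^1\sqrt{J_t}\int_0^{u(t)}|P_vf_t|_2\,\dd v\,\dd t\ge(c-C\sqrt{u_0})J .
\]
These constants do not depend on $u_0$. Fix $u_0$ so that the last bracket is positive. Then \eqref{test2} yields $J\le C\|\Pi f\|^2$. In the same way $\langle h_2,f\rangle\ge cI-C\sqrt{IJ}$, and so $I\le C\|\Pi f\|^2$. For $t\ge u_0$ we have $|P_{u_0}f_t|_2^2\le J_t/u_0$. Altogether,
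\begin{equation}\label{observed}
\int_0^1\big(|P_{u(t)}f_t|_2^2+J_t\big)\dd t\le C\|\Pi f\|^2 .
\end{equation}
Differentiating $(P_vw_t,P_vf_t)$ in $v$ gives
\[
(w_t,f_t)=(P_{u(t)}w_t,P_{u(t)}f_t)-2\int_0^{u(t)}(\mathcal LP_vw_t,P_vf_t)\,\dd v .
\]
By \eqref{smoothing}, the absolute value is at most $|w_t|_2|P_{u(t)}f_t|_2+C|\nabla w_t|_2\sqrt{J_t}$. Integrate over $t$ and apply \eqref{observed}.
\end{proof}

It remains to show that $\mu$ has the required derivative. This is a version of the fact that a diffusion of finite entropy has finite integrated Fisher information \citep{follmer}. We give a direct proof.

\begin{lem}\label{energy}
$\int_0^1|\mu_t|_{H^1}^2\,\dd t\le C$.
\end{lem}
\begin{proof}
Work in arm $a'$, and let $Z_t=E(Z\mid\F_t)\in[0,1]$. By the Kunita--Watanabe decomposition, the covariation of this martingale with $W^i$ is $\int z^i_t\,\dd t$, where $E\int_0^1|z_t|^2\dd t\le1$. Let $\mathbf j_t$ be the vector field whose $i$th component is the density of
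\[
E[Z_tb_t^i+\sigma_iz_t^i;\ X_t\in\cdot\,].
\]
Jensen's inequality and (A2) give $\int_0^1|\mathbf j_t|_2^2\,\dd t\le C$.

Let $\psi$ run through the orthonormal cosine basis, with $\mathcal L\psi=-\Lambda_\psi\psi$. Put $\mu_\psi(t)=(\mu_t,\psi)=E[Z_t\psi(X_t)]$. It\^o's product formula shows that $\mu_\psi$ is absolutely continuous, with $\mu_\psi'=-\Lambda_\psi\mu_\psi+(\mathbf j_t,\nabla\psi)$. For $\Lambda_\psi>0$ it follows that
\[
(\mu_\psi^2)'+\Lambda_\psi\mu_\psi^2\le(\mathbf j_t,\nabla\psi)^2/\Lambda_\psi .
\]
The fields $\nabla\psi$ are mutually orthogonal, and $|\nabla\psi|_2^2$ is comparable to $\Lambda_\psi$. Integrate over $t$, sum over $\psi$, and use Bessel's inequality:
\[
\int_0^1\sum_\psi\Lambda_\psi\mu_\psi(t)^2\,\dd t\le|\mu_0|_2^2+C\int_0^1|\mathbf j_t|_2^2\,\dd t\le C .
\]
The sum on the left is comparable to $|\nabla\mu_t|_2^2$, and $\mu$ is bounded.
\end{proof}

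Lemma~\ref{onederivative} with $w=\mu$ and Lemma~\ref{energy} prove \eqref{goal}. Hence $\tau_n\le C$, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{noise}}
Here $H^i$ denotes the usual Sobolev space on $[0,1]^{1+d}$, in all variables. The operator $Q$ multiplies each Fourier coefficient by a value of the characteristic function of $e$, so it is a contraction on every $\mathbb H^i$. Functions on the cube have periodic extensions of comparable Sobolev norm. Dividing the Fourier coefficients of such an extension and using (M), we find that
\begin{equation}\label{bridge}
\text{every }f\in H^{i+\kappa}\text{ equals }Q\psi\text{ on the cube, for some }\psi\text{ with }|\psi|_{\mathbb H^i}\le C_i|f|_{H^{i+\kappa}}.
\end{equation}
Take $R$ so large that each of the four odds functions $\eta$ is of the form $Q\tilde\eta$ with $|\tilde\eta|_{\mathbb H^j}\le R$.

The errors at different measurements are independent. So the average in \eqref{criterion} has expectation $\langle\chi_uQ\psi,\lambda(\eta-Qg)\rangle$, where $\chi_uQ\psi$ is read as a function of the landmark. To control its fluctuation, expand $\psi$ and $g$ in Fourier series. Each basis function, or pair of basis functions, contributes a centred average with second moment at most $C/(nu^2)$. Moreover, $j\ge d+1$ and $\sum_{\xi\in\mathbb Z^{1+d}}(1+|\xi|^2)^{-d-1}<\infty$. By the Cauchy--Schwarz inequality, the fluctuation is $O_P(n^{-1/2}/u)$ uniformly in $\psi$ and $g$. The expectation vanishes at $g=\tilde\eta$. Since $\hat\eta$ minimises \eqref{criterion}, the function $f=\lambda(\eta-Q\hat\eta)$ therefore satisfies
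\begin{equation}\label{residual}
\sup_{|\psi|_{\mathbb H^{d+1}}\le1}|\langle\chi_uQ\psi,f\rangle|=O_P(n^{-1/2+\varepsilon}).
\end{equation}

Put $j_0=d+2+\kappa$ and $\varepsilon'=j_0/(2j)$, so that $\varepsilon'<\gamma\varepsilon$. We have $|f|_{H^j}\le C$. On the event $|f|_2\ge n^{-1/2}$, Sobolev embedding and interpolation give
\[
\mathrm{Lip}(f)\le C|f|_{H^{j_0}}\le C|f|_2^{1-j_0/j}\le Cn^{\varepsilon'}|f|_2 .
\]
Then \eqref{short} yields $\langle h_f,f\rangle\ge c|f|_2^2$ for large $n$. By \eqref{bridge}, $h_f=\chi_uQ\psi$ with $|\psi|_{\mathbb H^{d+1}}\le Cn^{\varepsilon'}|f|_2$. Comparison with \eqref{residual} shows that $|f|_2=O_P(n^{-1/2+2\varepsilon})$. Off that event this bound is trivial. The same argument applies to $\hat\eta^*$.

With recorded values in the product, $E_{a'}\Gamma(g)$ is the exponential expression in \eqref{product} with $Qg$ in place of $g$. By (A2), that expression is Lipschitz for $|\cdot|_2$ on uniformly bounded sets. At $g=\hat g$ it is thus within $O_P(n^{-1/2+2\varepsilon})$ of $\theta(a,a')$.

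Finally, on the ball $|g|_{\mathbb H^j}\le2R$ we have $|\Gamma(g)-\Gamma(g')|\le C^{V_1+1}|g-g'|_\infty$. As $j>d+1$, this ball is bounded in a H\"older space of order greater than $(d+1)/2$. The class of variables $\Gamma(g)$ then has a finite bracketing integral, and $\sup_g|\Pn\Gamma(g)-E_{a'}\Gamma(g)|=O_P(n^{-1/2})$ \citep[Theorems 2.7.1, 2.7.11 and 2.14.2]{vw}. Taking logarithms completes the proof. \qed

\subsection{Proof of Theorem \ref{limits}}
(a) In arm $0$, let $X_0$ be uniform, and let $X_t$ be the $X_0$-quantile of the density $1+t(x-\frac12)$. These paths are uniformly Lipschitz. In arm $1$, let $X_t=\sum_{i\ge1}2^{-i}\xi_i(t)$. The digits $\xi_i$ are independent stationary processes, and $\xi_i$ is redrawn from a fair coin at rate $r_i=2^{i/\gamma}$. Then $X_t$ is uniform. Since $1/\gamma>2$,
\[
E_1|X_t-X_s|^2\le\sum_i4^{-i}\min(1,r_i|t-s|)\le C|t-s|^{2\gamma}.
\]
So (A2) and (A3) hold.

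For bounded $\delta$ with $\int\delta=0$, consider the hazards $\alpha_1=1+z\delta(x)$ near $z=0$. The derivative of $\Delta$ at $z=0$ is $\pm D(\delta)$, where $D(\delta)=\frac12\int x\delta(x)\dd x$. Let $T$ be the event time. If the whole path were observed, this family would be differentiable in quadratic mean, with score
\[
\delta(X_T)1\{T\le1\}-\int_0^{T\wedge1}\delta(X_t)\,\dd t .
\]
Differentiability in quadratic mean is inherited by any function of the data, with the conditional expectation of the score as the new score \citep[Section 25.5]{vaart}. Let $I(\delta)$ be the resulting Fisher information for the observed data.

Let $\delta_i(x)$ be $1$ or $-1$ according as the $i$th binary digit of $x$ is $1$ or $0$. Then $D(\delta_i)=2^{-i-2}$. At $z=0$, the event and visit times are independent of the Markov process $X$. The first term of the score therefore has conditional expectation $e^{-r_i(T-S_T)}\delta_i(X_{S_T})1\{T\le1\}$. Its second moment is at most
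\[
\int_0^1\Big(e^{-2r_it}+\int_0^te^{-2r_i(t-s)}\dd s\Big)\dd t\le1/r_i .
\]
The second term has second moment at most $\iint e^{-r_i|t-s|}\dd s\,\dd t\le2/r_i$. Thus $I(\delta_i)\le6/r_i$, and $I(\delta_i)/D(\delta_i)^2\le C4^i/r_i\to0$.

Both $D$ and $I$ are continuous in $L^2$. By smoothing and rescaling we find an infinitely differentiable $\delta$ with $\int\delta=0$, $D(\delta)=3L$ and $I(\delta)<1/4$. Compare $z=0$ with $z=n^{-1/2}$. The total variation distance between the two samples is at most $\{n\int(\sqrt{\dd P_z}-\sqrt{\dd P_0})^2\}^{1/2}$, which tends to $\sqrt{I(\delta)}/2<1/4$. For large $n$, the two values of $\Delta$ differ by more than $2L/\sqrt n$. No estimate can be within $L/\sqrt n$ of both. So the two error probabilities add up to at least $3/4$, and one of them exceeds $1/3$.

(b) Let $\psi$ be smooth and not identically zero, with values in $[0,\frac12]$ and support in the interval without visits. Then $G_t(x)=x+\psi(t)x(1-x)$ is an increasing diffeomorphism of $[0,1]$. In arm $1$, replace $X_t$ by $G_t(X_t)$, and compose $\alpha_1(t,\cdot)$ and $\rho_1(t,\cdot)$ with $G_t^{-1}$. The assumptions are preserved, and no measurement, event or dropout changes. Neither do $\theta(0,0)$ and $\theta(1,1)$. The new function $\alpha_1$ is nowhere larger than the old one, and it is strictly smaller where $\psi(t)>0$ and $0<x<1$. Hence $\theta(1,0)$ strictly increases, and both effects change. \qed

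\end{document}
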